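\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[Exact Size Generalization with One Training Graph]{Exact Size Generalization for Analytic Graph Neural Networks with One Training Graph of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how large the training graphs must be for a message-passing network to be determined on graphs of every size. For analytic activations and mean or attention aggregation, we construct one unweighted graph, of size polynomial in the depth and the width, such that two networks that agree on it for real node features agree on all graphs. The graph does not depend on the parameters of the networks. In addition, we show that no finite size suffices for ReLU networks, and that sum aggregation requires exponential size. If the training edges carry real weights, the same polynomial-size graph works for sum aggregation as well.
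\end{abstract}

\maketitle

\section{Introduction}

Graph Neural Networks (GNNs) apply the same local rule at every node, so one set of parameters defines a map on graphs of all sizes \cite{Gil17,HYL17,Vel18}. They are routinely trained on small graphs, for which labels are affordable, and then run on much larger ones. Deciding when this can succeed is the problem of size generalization, which is listed among the main open challenges in the theory of graph learning \cite{Mor24}.

Several lines of work address it. On the negative side, \cite{Yeh21} shows that a ReLU network can fit the training graphs perfectly and still fail on local patterns that occur only in larger graphs. On the positive side, transferability results \cite{RCR20,LMDV25} compare the outputs on a small and a large graph that are close to a common limit object. They do not cover large graphs with a different structure. Guarantees for arbitrary test graphs are known for shortest paths under sparsity regularization \cite{NCDW25}. More recently, \cite{Wit26} obtained such guarantees for general Lipschitz targets by covering the space of inputs. That guarantee is approximate, and the general training set depends on the accuracy and on the Lipschitz constants.

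In this work, we consider the exact form of the problem. Suppose that a trained network and a target network, both of depth $L$ and width $D$, agree on all graphs with at most $N$ nodes. \emph{Is there a value of $N$, depending only on $L$ and $D$, that forces them to agree on all graphs? Can it be polynomial?} Even if the degrees of all graphs are bounded by $\Delta$, locality gives only a bound of order $\Delta^L$. Without a degree bound it gives nothing.

\medskip
\paragraph{\textbf{Our contribution and related works}}
Our main contribution is a positive answer for analytic networks with mean or attention aggregation (Theorem~\ref{thm:main}). One explicit graph with $O(L^5D^3)$ nodes suffices, and only the output at one of its nodes is needed. There is no genericity assumption and no norm bound on the parameters, and the perceptrons inside the layers may have any size. To our knowledge, no earlier bound for general targets was independent of both the parameters and the accuracy. The result extends to global pooling in every layer (Theorem~\ref{thm:pool}). For a model with $P$ parameters, $P+1$ labels on this graph control the error on all graphs (Corollary~\ref{cor:learn}).

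Our second contribution is to show where the answer changes (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sum}). The results are summarized below.

\begin{center}
\begin{tabular}{llll}
\hline
Activation & Aggregation & Training edges & Required size\\
\hline
analytic & mean or attention & unweighted & polynomial\\
analytic & sum & real weights & polynomial\\
analytic & sum & unweighted & at least $2^{\Omega(L)}$\\
ReLU & mean & unweighted & unbounded\\
\hline
\end{tabular}
\end{center}

The starting point is an idea of Chen and Ge \cite{CG24}: averaging independent copies turns linear independence into algebraic independence. They average independent training runs to make a kernel matrix non-degenerate. We observe that a node of a GNN performs the same averaging over its neighbors. With enough independent neighbors, it satisfies only those identities that hold on every graph.

Other earlier ideas also enter. Sums of independent copies of a curve serve as generators in polynomial identity testing \cite{SV15}. Lemma~\ref{lem:witness} is a form of the dimension count of Sontag \cite{Son02}, which was used for injectivity of analytic aggregations in \cite{Ami23}. Our exponential lower bound adapts the formulas that force large models in modal logic \cite{HM92}, through the connection between that logic and GNNs \cite{Bar20}. For sets and sequences, \cite{AM24} proves exact length generalization under structural conditions such as an invertible readout. The analogue of $N$ for strings is the length complexity of \cite{CML25}, which has no computable bound for the transformers studied in \cite{Yan26}.

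\medskip
\paragraph{\textbf{Technical challenges}}
Applying the averaging idea once per layer requires independent neighbors, each with its own independent neighbors, and so on. This produces a tree of exponential size. A graph of polynomial size has to reuse nodes, which destroys the independence. Moreover, edges are undirected, so the neighbors of a node react to its state and are not independent of it even in a tree. Finally, an identity may hold at many consecutive degrees and fail at the next one. We therefore cannot treat the influence of one neighbor as a small error, and every step has to be exact.

\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} defines the networks. Section~\ref{sec:nec} gives the lower bounds and Section~\ref{sec:suf} the upper bounds, each with a proof sketch. Section~\ref{sec:conc} discusses what remains open. Complete proofs are in the appendices.

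\section{Preliminaries on Message Passing}\label{sec:prelim}

\paragraph{\textbf{Graphs and networks}}
All graphs are finite, and each node $v$ has a nonempty set $N(v)$ of neighbors. The data $X$ on a graph consist of node features $x_v\in\bR^d$ and edge attributes $e_{vw}\in\bR^c$. The main case is $c=0$, in which edges carry nothing. The training graphs that we construct are simple and undirected, with $e_{vw}=e_{wv}$. In the conclusions of Section~\ref{sec:suf}, ``all graphs'' also includes directed graphs, loops and asymmetric attributes.

A \emph{mean network} of depth $L$ computes $h_v^0=x_v$ and
\begin{equation}\label{eq:net}
h_v^\ell=\Big(h_v^{\ell-1},\ \frac{1}{|N(v)|}\sum_{w\in N(v)}\psi_\ell(h_v^{\ell-1},h_w^{\ell-1},e_{vw})\Big),\qquad f(G,X)_v=\rho(h_v^L).
\end{equation}
The message $\psi_\ell$ has $m_\ell$ coordinates, and $m=m_1+\dots+m_L$ is the \emph{message dimension}. The state $h_v^\ell$ records everything that $v$ has received. Hence update maps and residual connections can be absorbed into the later messages and the readout $\rho$.

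\begin{assumption}\label{asp}
There are open convex sets $C_\ell\subset\bR^{m_\ell}$ such that, with $E_\ell=\bR^d\times C_1\times\dots\times C_\ell$, the maps $\psi_\ell:E_{\ell-1}\times E_{\ell-1}\times\bR^c\to C_\ell$ and $\rho:E_L\to\bR$ are real analytic.
\end{assumption}

We call such networks \emph{analytic}. They may use tanh, sigmoid, softplus, GELU, SiLU, and layer normalization with a positive stabilizer. An attention head with score $s$ and value $\nu\in\bR^D$ sends the message $(\exp(s)\nu,\exp(s))\in\bR^D\times(0,\infty)$, and the receiver divides the two averages. So networks of width $D$ with mean or attention aggregation have $m=O(LD)$.

A \emph{sum network} replaces the average in \eqref{eq:net} by $\sum_{w\in N(v)}a_{vw}\psi_\ell(h_v^{\ell-1},h_w^{\ell-1})$. Here $a_{vw}>0$ is an edge weight, equal to $1$ on unweighted graphs, and the sets $C_\ell$ are open convex cones. This covers the aggregations of GIN \cite{Xu19} and, with one extra layer that computes degrees, of GCN \cite{KW17}.

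\medskip
\paragraph{\textbf{Agreement and vanishing}}
Two networks can be run side by side. Their difference is a network whose depth is the larger of the two depths and whose message dimension is the sum of the two. We therefore state the results for a single network $f$, and ask whether vanishing on the training graphs implies vanishing on all graphs. Vector outputs are treated one coordinate at a time.

\section{Necessary Size of the Training Graphs}\label{sec:nec}

\subsection{Three Obstructions}
In this section, graphs are simple, undirected and unweighted.

\begin{theorem}\label{thm:lower}
Let $m,n\ge1$.
\begin{itemize}
\item[(i)] There is a nonzero analytic mean network of depth $1$ and message dimension $m$ that vanishes at every node of degree less than $m$.
\item[(ii)] There is an analytic sum network of depth $2n+1$ and message dimension $3n+1$ that vanishes on every graph with fewer than $2^n$ nodes, but not on some tree of maximum degree $4$.
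\item[(iii)] There is a nonzero ReLU mean network, whose architecture does not depend on $n$, that vanishes at every node of degree at most $n$.
\end{itemize}
\end{theorem}

Real-valued features are also needed. If the features lie in $\{0,1\}$, then graphs of bounded size produce finitely many values of the neighborhood mean, and a nonzero polynomial readout can vanish on all of them.

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}
Part (i) uses Newton's identities: $m$ power sums of fewer than $m$ numbers satisfy a polynomial relation. In (ii), sum aggregation produces integers, on which an analytic function can perform exact logical tests. These tests can verify that $2^n$ nodes carry distinct addresses. In (iii), the network is active only when some neighbor has a large feature while the mean is small. The details are in Appendix~\ref{app:lower}.

\section{Sufficient Size of the Training Graphs}\label{sec:suf}

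\subsection{Test Graph and Generalization Guarantee}
The graph $T_{L,m}$ is built in Algorithm~\ref{alg}. It is connected and bipartite, since every edge joins two consecutive levels. With $k=2m+1$, its number of nodes is
\[
1+kL+\sum_{\ell=0}^{L-2}k^2(1+k\ell)\le L^2(2m+1)^3 .
\]

\begin{algorithm}[ht]
\caption{Construction of the test graph $T_{L,m}$}\label{alg}
\begin{algorithmic}[1]
\State Set $k=2m+1$. Create a root $o$ of level $L$. For each $0\le\ell\le L-2$, create $k$ disjoint groups $S_{\ell,1},\dots,S_{\ell,k}$, each of $k$ nodes of level $\ell$. These nodes and the root are the \emph{hubs}.
\State For each hub $v$ of level $\ell\ge1$ and each $j\le k$, add a path $v,w_{\ell-1},\dots,w_0$, where $w_i$ is a new node of level $i$. The new nodes form the $j$-th \emph{leg} of $v$.
\State In the $j$-th leg of every hub, join $w_i$ to all nodes of $S_{i-1,j}$, for each $i\ge1$.
\end{algorithmic}
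\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be an analytic mean network of depth at most $L$ and message dimension at most $m$. If $f(T_{L,m},X)_o=0$ for all $X$ in a set of positive Lebesgue measure, then $f$ vanishes at every node of every graph, for all data.

The same holds if $T_{L,m}$ is replaced by the complete $(2m+1)$-ary tree of depth $L$, and if a loop is added at every node of either graph.
\end{theorem}

The tree has exponential size, but its maximum degree is at most $2m+2$, which is optimal up to a constant factor by Theorem~\ref{thm:lower}(i). Attaching a path to a node of level $0$ does not change the output at $o$. Hence, for any single $n\ge L^2(2m+1)^3$, agreement on the connected graphs with exactly $n$ nodes implies agreement on all graphs.

The obstruction for sum aggregation disappears when the edge weights vary during training, however slightly.

\begin{corollary}\label{cor:sum}
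Let $f$ be an analytic sum network of depth at most $L$ and message dimension at most $m$. Suppose that $f$ vanishes at the root of $T_{L,m}$ for a set of features and symmetric edge weights of positive measure. Then $f$ vanishes on all graphs, weighted or not.
\end{corollary}

A mean network \emph{with pooling} also computes $s_\ell=\frac1{|G|}\sum_{v}\chi_\ell(h_v^\ell,s_1,\dots,s_{\ell-1})$ after layer $\ell$, and passes $s_\ell$ to all later messages and to $\rho$. Each $\chi_\ell$ takes values in an open convex set, and all maps are jointly analytic. This covers graph-level readouts and virtual nodes with mean aggregation. Write $T=T_{L,m}$, and let $T\vee T$ consist of two copies of $T$ glued at their roots.

\begin{theorem}\label{thm:pool}
Let $f$ be an analytic mean network with pooling, of depth at most $L$, message dimension at most $m$, and with $q$ pooled coordinates in total. Let $T^+$ be the disjoint union of $2q+2$ copies of $T$ and $2q+1$ copies of $T\vee T$. If $f(T^+,X)$ vanishes at the root of the first copy of $T$ for a set of $X$ of positive measure, then $f$ vanishes on all graphs.
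\end{theorem}

Finitely many labels suffice, and the fit need not be exact.

\begin{corollary}\label{cor:learn}
Let $f_\vartheta$, $\vartheta\in\bR^P$, be mean networks that satisfy Assumption~\ref{asp} with fixed sets $C_\ell$ and with maps jointly analytic in $\vartheta$ and their inputs. Let $f^*$ be an analytic mean network. Suppose that both depths are at most $L$ and that the two message dimensions add up to at most $m$. Draw $X_1,\dots,X_{P+1}$ independently from a density, and set
\[
\calE(\vartheta)=\sum_{i=1}^{P+1}\big|f_\vartheta(T_{L,m},X_i)_o-f^*(T_{L,m},X_i)_o\big|^2 .
\]
Almost surely, for every $B>0$ there are $K,\alpha>0$ such that
\[
\sup_{G,X,v}\big|f_\vartheta(G,X)_v-f^*(G,X)_v\big|\le K\,\calE(\vartheta)^\alpha\qquad\text{whenever }\|\vartheta\|\le B .
\]
The supremum is over all graphs, all nodes, and all data with entries in $[-B,B]$.
\end{corollary}

\subsection{Proof Sketch for Theorem~\ref{thm:main}}
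We use a set $Y_\ell\subset E_\ell$ that contains every state reachable after $\ell$ layers on any graph. The goal is to show that $\rho=0$ on $Y_L$. To \emph{clamp} a hub of level $\ell$ means to replace its computed state by an arbitrary element of $Y_\ell$. We clamp the hubs one at a time, from the bottom up, and show that the output at the root remains zero. Clamping the root finishes the proof.

\medskip
\paragraph{\textbf{Averaging with feedback}}
Theorem 4.5 of \cite{CG24} states that if $v_1,\dots,v_p\in\bR[a]$ are linearly independent and have zero constant terms, then the $p$ averages $\frac1p\sum_{j=1}^pv_i(a_j)$ are algebraically independent. Equivalently, their Jacobian has full rank at generic points. We need a version in which the averaged functions depend on the average itself.

Let $C\subset\bR^r$ be a product of open convex sets. Call a map $C\to C$ \emph{triangular} if each block of its output depends only on the earlier blocks of its input. Such a map has a unique fixed point, which is computed block by block. If the map is jointly analytic in its input and some parameters, the fixed point is analytic in the parameters.

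\begin{lemma}\label{lem:avg}
Let $k\ge2r+1$, and let $\omega=(\omega_0,\dots,\omega_k)$ and $z=(z_1,\dots,z_k)$ range over Euclidean spaces. Let $H^*(u)$ and
\[
H(u;\omega,z)=H_0(u;\omega)+\sum_{j=1}^kH_j(u;\omega_j,z_j)
\]
be triangular maps $C\to C$, with all terms analytic. Denote their fixed points by $u^*$ and $u(\omega,z)$, and let $\calU$ be the set of values of $u(\omega,z)$. Suppose that for each $u\in\calU$ there is a linear subspace $V(u)\subset\bR^r$ such that
\begin{itemize}
\item[(a)] $H(u;\omega,z)-H^*(u)\in V(u)$ for all $\omega,z$;
\item[(b)] if $\mu\in\bR^r$ is not orthogonal to $V(u)$, then $\nabla_{z_j}\,\mu^\top H_j(u;\cdot,\cdot)\not\equiv0$ for each $1\le j\le k$.
\end{itemize}
If $F$ is analytic and $F(u(\omega,z),\omega)=0$ for all $\omega,z$, then $F(u^*,\omega)=0$ for all $\omega$.
\end{lemma}

In the application, $H$ is the aggregation at a hub and $H^*$ is the aggregation over an arbitrary neighborhood. The two kinds of variables have different roles. The shared variables $\omega$ only have to be generic. The proof never moves them, so they can be reused by every other hub. Only the private variables $z$ are spent on the hub being clamped. This reuse is what makes the graph polynomial in size.

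\medskip
\paragraph{\textbf{One path replaces a subtree}}
It remains to verify (b) when $z_j$ consists of the data on a single leg. Suppose that a function of the state of $w_i$ does not depend on these data. By induction along the leg, it does not depend on the state of $w_{i-1}$. But $w_i$ treats $w_{i-1}$ and its clamped neighbors symmetrically, and a symmetric function that ignores one argument ignores all of them. So the function is constant. The details are in Appendix~\ref{app:main}.

\section{Conclusion and Discussions}\label{sec:conc}

We have shown that an analytic GNN with mean or attention aggregation is determined by its behavior on one graph of polynomial size. This fails for ReLU activations. It also fails for sum aggregation, unless the training edges carry real weights.

Several questions remain. First, the optimal size lies between $m+1$ and $L^2(2m+1)^3$, and we do not know the right exponent. Second, our graph is designed for the proof, and we do not know whether a typical random graph of polynomial size has the same property. Third, the constants $K$ and $\alpha$ in Corollary~\ref{cor:learn} are independent of the test graph but are not explicit. They depend on the model, the target and the sample. Finally, our results describe the minimizers of the training loss, and do not show that gradient descent finds them.

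\appendix

\section{Proofs for Section~\ref{sec:nec}}\label{app:lower}

Let $t_w$ denote the first coordinate of $x_w$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Use the message $(t_w,t_w^2,\dots,t_w^m)$, and let $u\in\bR^m$ be its average. By Newton's identities, the $m$-th elementary symmetric polynomial in any number of variables equals $Q(p_1,\dots,p_m)$, where the $p_i$ are the power sums and $Q$ is a fixed nonzero polynomial. Set $\rho=\prod_{j=1}^{m-1}Q(ju)$.

At a node of degree $j<m$, the vector $ju$ consists of the power sums of $j$ numbers, so $Q(ju)=0$. At the center of a star with $m$ leaves, the coordinates of $u$ are algebraically independent by \cite[Theorem 4.5]{CG24}. Hence $\rho$ does not vanish identically there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The entire function $\zeta(t)=\sin(\pi t)/(\pi t)$ equals $1$ at $0$ and vanishes at all other integers. One layer computes $\deg v$, and hence the parity $b(v)=\sin^2(\pi\deg v/2)$. With sums over $w\in N(v)$, define
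\begin{align*}
A_0(v)&=\zeta(\deg v-2),& A_{i+1}(v)&=\zeta\Big(\sum_wA_{i}(w)-1\Big),\\
B_n(v)&=A_n(v),& B_i(v)&=A_i(v)\Big(\sum_wB_{i+1}(w)b(w)\Big)\Big(\sum_wB_{i+1}(w)(1-b(w))\Big),
\end{align*}
for $0\le i<n$, and output $B_0$. This uses $2n+1$ layers and $3n+1$ message coordinates. Each $A_i$ takes values in $\{0,1\}$, and each $B_i$ is nonnegative.

Suppose that $B_0$ is nonzero somewhere. If $A_{i+1}(v)=1$, then $v$ has a unique neighbor $w$ with $A_i(w)=1$. Define addresses by $\alpha_0=0$ and $\alpha_{i+1}(v)=2\alpha_i(w)+b(v)$. Let $B_i(v)\ne0$ with $i<n$. Then $A_i(v)=1$, and $v$ has neighbors $w_0,w_1$ with $B_{i+1}(w_\beta)\ne0$ and $b(w_\beta)=\beta$. Both satisfy $A_{i+1}(w_\beta)=1$, so $\alpha_{i+1}(w_\beta)=2\alpha_i(v)+\beta$. By induction, $\alpha_i$ takes all the values $0,\dots,2^i-1$ on the set $\{B_i\ne0\}$. The graph thus has at least $2^n$ nodes.

Now take the complete binary tree of depth $n$. Attach leaves so that every left child has degree $3$ and every right child has degree $4$. The root is the only node of degree $2$, and no node has exactly one child. Hence $A_i$ is the indicator of depth $i$. By downward induction, $B_i>0$ at the nodes of depth $i$ of the binary tree. In particular, $B_0>0$ at the root.
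\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $u_1$ and $u_2$ be the averages of $(t_w)_+$ and $(t_w-1)_+$. Output $\big(\min\{u_2,\,1/n-u_1\}\big)_+$, which takes a constant number of ReLUs. If the degree is at most $n$ and $u_2>0$, then some $t_w$ exceeds $1$, so $u_1>1/n$. The output is therefore zero at such nodes. On a star with $3n$ leaves, one with $t_w=2$ and the others with $t_w=0$, the output at the center is $1/(3n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:suf}}\label{app:main}

We repeatedly use that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure. We may assume that the depth is exactly $L$, by allowing layers with $m_\ell=0$.

\subsection{Proof of Lemma~\ref{lem:avg}}

\begin{lemma}[cf.\ \cite{Son02,Ami23}]\label{lem:witness}
Let $A\subset\bR^p$ be open, let $k>p$, and let $\Lambda_j:A\times\bR^{n_j}\to\bR$ be analytic for $1\le j\le k$. For almost every $(t_1,\dots,t_k)$, there is no $a\in A$ such that $\Lambda_j(a,t_j)=0$ and $\Lambda_j(a,\cdot)\not\equiv0$ for all $j$.
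\end{lemma}

\begin{proof}
If such an $a$ exists, then each $\Lambda_j(a,\cdot)$ vanishes to a finite positive order at $t_j$. So there are multi-indices $\beta_j$ with
\[
\partial_{t_j}^{\beta_j}\Lambda_j(a,t_j)=0,\qquad\nabla_{t_j}\partial_{t_j}^{\beta_j}\Lambda_j(a,t_j)\ne0,\qquad 1\le j\le k .
\]
For fixed multi-indices, these conditions define a submanifold of codimension $k$ in the space of $(a,t_1,\dots,t_k)$. Its dimension is less than $\sum_jn_j$, so its projection to $(t_1,\dots,t_k)$ is a null set. There are countably many choices of multi-indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Write $\partial_zH$ for the derivative in $z$ with $u$ held fixed. We claim that almost every $(\omega,z)$ satisfies
\begin{equation}\label{eq:onto}
\operatorname{Im}\partial_zH(u;\omega,z)=V(u)\qquad\text{for all }u\in\calU .
\end{equation}
The inclusion $\subset$ follows from (a). If it is strict at some $u$, then some $\mu$ is orthogonal to the image but not to $V(u)$. Set $a=(u,\mu)\in C\times\bR^r$, $t_j=(\omega_j,z_j)$ and $\Lambda_j(a,t_j)=\|\nabla_{z_j}\mu^\top H_j(u;\omega_j,z_j)\|^2$. Then $\Lambda_j(a,t_j)=0$ for every $j$, while $\Lambda_j(a,\cdot)\not\equiv0$ by (b). As $k>2r$, Lemma~\ref{lem:witness} proves the claim.

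By Fubini's theorem and the continuity of $F$, it suffices to treat an $\omega$ for which \eqref{eq:onto} holds for almost every $z$. Fix such an $\omega$ and drop it from the notation.

By \eqref{eq:onto}, $V(u)$ is the column space of a matrix that is continuous in $u$. Hence $\dim V(u(z))$ attains its maximum on a nonempty open set of $z$. Choose $z^0$ in this set so that \eqref{eq:onto} holds. Let $\Pi$ be the orthogonal projection onto $V_0=V(u(z^0))$. For $z$ near $z^0$, the projection maps $V(u(z))$ onto $V_0$. The dimensions are equal, so $\Pi$ is injective on $V(u(z))$.

Define
\[
R(z,\epsilon)=(1-\epsilon)H(u(z);z^0)+\epsilon H^*(u(z))-H(u(z);z).
\]
By (a), $R(z,\epsilon)\in V(u(z))$. Moreover, $R(z^0,0)=0$. In the derivative of $R(\cdot,0)$ at $z^0$, the terms that come from $u(z)$ cancel. That derivative is thus $-\partial_zH(u(z^0);z^0)$, whose image is $V_0$. By the implicit function theorem, for each small $\epsilon\ge0$ there is a $z_\epsilon$ near $z^0$ with $\Pi R(z_\epsilon,\epsilon)=0$. Injectivity gives $R(z_\epsilon,\epsilon)=0$.

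Since $H(u(z);z)=u(z)$, this says that $u(z_\epsilon)$ is the fixed point $u_\epsilon$ of
\[
(1-\epsilon)H(\,\cdot\,;z^0)+\epsilon H^* .
\]
By convexity, this is a triangular map $C\to C$ for every $\epsilon\in[0,1]$. So $u_\epsilon$ is analytic on $[0,1]$, and $u_1=u^*$. The function $F(u_\epsilon)$ vanishes for small $\epsilon\ge0$, and therefore at $\epsilon=1$.
\end{proof}

\subsection{Reachable States and Probes}

For $h=(x,u)\in E_\ell$ and $i\le\ell$, let $h^i\in E_i$ be its truncation. For $y\in E_{\ell-1}$ and $e\in\bR^c$, set
\[
\Psi_\ell(h,y,e)=\big(\psi_1(h^0,y^0,e),\dots,\psi_\ell(h^{\ell-1},y^{\ell-1},e)\big).
\]
Define $Y_0=\bR^d$ and
\[
Y_\ell=\big\{h=(x,u)\in E_\ell:\ u\in\operatorname{conv}\Psi_\ell(h,Y_{\ell-1},\bR^c)\big\}.
\]
By induction, $h\in Y_\ell$ implies $h^i\in Y_i$ for $i\le\ell$. Also by induction, $h_v^\ell\in Y_\ell$ for every node of every graph.

Each $Y_\ell$ is the image of an analytic map $\Gamma_\ell$ on a Euclidean space. Take $\Gamma_0$ to be the identity. By Carath\'eodory's theorem, $h=(x,u)$ lies in $Y_\ell$ exactly when
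\begin{equation}\label{eq:cara}
u=\sum_{a=0}^m p_a\Psi_\ell(h,y_a,e_a)
\end{equation}
for some $y_a\in Y_{\ell-1}$, some $e_a\in\bR^c$ and some probability vector $p$. Repeating points if necessary, we may take $p$ positive. Write $p$ as a softmax and $y_a=\Gamma_{\ell-1}(\theta_a)$. The right side of \eqref{eq:cara} is triangular in $u$, and its fixed point, together with $x$, defines $\Gamma_\ell$.

The next definition describes a neighbor whose state reacts to the state of the receiving node.

\begin{definition}
Let $\ell\ge1$. A \emph{response} at level $\ell$ is a pair of an analytic map $y:E_\ell\to E_{\ell-1}$ and an attribute $e\in\bR^c$, such that for each $i<\ell$ the truncation $y(h)^i$ depends only on $h^i$ and lies in $Y_i$ whenever $h^i$ does. Both $y$ and $e$ may depend analytically on parameters.

A response with parameters $(\omega,z)$ is a \emph{probe} if the following holds for every $h\in Y_\ell$ and every analytic $g:E_{\ell-1}\times\bR^c\to\bR$. If $g(y(h;\omega,z),e(\omega,z))$ is independent of $z$ for each $\omega$, then $g$ is constant on $Y_{\ell-1}\times\bR^c$.
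\end{definition}

The simplest example is the \emph{free probe} $(\Gamma_{\ell-1}(\theta),e)$ with $z=(\theta,e)$. Given a feature $x$ and responses $(y_j,e_j)_{j\le n}$, the \emph{node equation}
\begin{equation}\label{eq:node}
u=\frac1n\sum_{j=1}^n\Psi_\ell\big(h,y_j(h),e_j\big),\qquad h=(x,u),
\end{equation}
is triangular. Its solution lies in $Y_\ell$, because $h^i\in Y_i$ gives $y_j(h)^i\in Y_i$ and hence $h^{i+1}\in Y_{i+1}$. From now on, $k=2m+1$.

\begin{lemma}\label{lem:clamp}
Suppose that the first $k$ responses in \eqref{eq:node} are probes, with parameters $(\omega_j,z_j)$, and that the others have parameters $\omega=(\omega_0,\dots,\omega_k)$. Let $h(x,\omega,z)$ be the solution. If $F$ is analytic and $F(h(x,\omega,z),\omega)\equiv0$, then $F(h^*,\omega)=0$ for all $h^*\in Y_\ell$ and all $\omega$.
\end{lemma}

\begin{proof}
Write $h^*=(x,u^*)$ and keep this $x$ fixed. Let $H$ be the right side of \eqref{eq:node}, with $H_j$ its $j$-th term for $1\le j\le k$. Choose a representation \eqref{eq:cara} of $h^*$, and let $H^*$ be its right side, viewed as a function of $u$. Its fixed point is $u^*$.

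For $h=(x,u)\in Y_\ell$, let $V(u)$ be spanned by the differences of points of $\Psi_\ell(h,Y_{\ell-1},\bR^c)$. Both $H$ and $H^*$ are convex combinations of such points, which gives (a). If $\mu$ is not orthogonal to $V(u)$, then $g=\mu^\top\Psi_\ell(h,\cdot,\cdot)$ is not constant on $Y_{\ell-1}\times\bR^c$. So (b) follows from the definition of a probe. Lemma~\ref{lem:avg} applies, since $r\le m$.
\end{proof}

\subsection{Legs Are Probes}

We work in slightly greater generality, as needed for Corollary~\ref{cor:sum}. Each node $v$ may read the attribute of an edge as $e_{vw}+c_v$, where $c_v\in\bR^c$ is a fixed shift. We suppress the shifts in the notation, since a shifted attribute still ranges over $\bR^c$. Loops are allowed. A loop at a node of level $\ell$ is the response $h\mapsto h^{\ell-1}$.

Adjacent levels differ by at most one. So the states $h_v^i$, with $i$ at most the level of $v$, are computed from each other, and they include $h_o^L$. We keep only these states. A \emph{clamped} node of level $\ell$ performs no computation. Its state is prescribed to be $\Gamma_\ell(\theta)$, for a parameter $\theta$ of its own.

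\begin{lemma}\label{lem:leg}
Consider a leg $w_{\ell-1},\dots,w_0$ of a hub $v$ of level $\ell$. Prescribe the state of $v$ to be $h\in E_\ell$, and clamp all other hubs adjacent to the leg. Let $\omega$ collect their parameters. Let $z$ collect the features on the leg and the attributes of all edges that meet it. Then the state of $w_{\ell-1}$, together with the attribute of the edge $vw_{\ell-1}$, is a probe at level $\ell$.
\end{lemma}

\begin{proof}
It is a response, by induction on the layers. We first prove the following statement by induction on $i$.

\smallskip
\emph{$(P_i)$ Keep the nodes $w_i,\dots,w_0$ and their clamped neighbors. If $i\ge1$, replace the upper neighbor of $w_i$ by any response at level $i$ without parameters. Let $z^{(i)}$ collect the features of $w_i,\dots,w_0$ and the attributes of their edges, except the upper edge of $w_i$. If $g:E_i\to\bR$ is analytic and $g(h_{w_i}^i)$ is independent of $z^{(i)}$ for each $\omega$, then $g$ is constant on $Y_i$.}

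\smallskip
For $i=0$, the state $h_{w_0}^0$ is the feature of $w_0$, and the statement is immediate.

Let $i\ge1$, and fix the attribute of the loop at $w_i$ if there is one. Let $\Phi(x;\sigma_0,\dots,\sigma_k)$ solve the node equation of $w_i$ when its feature is $x$ and its $k+1$ lower neighbors supply constant pairs $\sigma_j=(y_j,e_j)\in E_{i-1}\times\bR^c$. The index $0$ stands for $w_{i-1}$. The map $\Phi$ is analytic and symmetric in $\sigma_0,\dots,\sigma_k$. Write $\Sigma=Y_{i-1}\times\bR^c$.

Fix $x$, $e_0$ and $\sigma_1,\dots,\sigma_k\in\Sigma$. Every such choice occurs, because $\Gamma_{i-1}$ is onto $Y_{i-1}$. It puts no restriction on $z^{(i-1)}$ or on the clamped nodes of lower levels. Set $\phi(y)=\Phi(x;(y,e_0),\sigma_1,\dots,\sigma_k)$. Then
\[
h_{w_i}^i=\phi\big(h_{w_{i-1}}^{i-1}\big).
\]
We have $\phi(y)^0=x$. For $a\ge1$, the truncation $\phi(y)^a$ depends only on $y^{a-1}$, and it lies in $Y_a$ if $y^{a-1}\in Y_{a-1}$. So, when $i\ge2$, the node $w_i$ acts on $w_{i-1}$ as a response without parameters. By $(P_{i-1})$, the function $g\circ\phi$ is constant on $Y_{i-1}$.

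This constant equals $g(h_{w_i}^i)$. It does not depend on $x$ or $e_0$, since these are coordinates of $z^{(i)}$. Thus $g\circ\Phi$, restricted to $\bR^d\times\Sigma^{k+1}$, depends neither on $x$ nor on $\sigma_0$. By symmetry it depends on no $\sigma_j$, so it equals a constant $\gamma$. Apply Lemma~\ref{lem:clamp} with $F=g-\gamma$, with $\sigma_0\in\Sigma$ fixed, and with $\sigma_1,\dots,\sigma_k$ as free probes. It gives $g=\gamma$ on $Y_i$, which proves $(P_i)$.

Finally, let $h\in Y_\ell$, and suppose that $g(h_{w_{\ell-1}}^{\ell-1},e)$ is independent of $z$ for each $\omega$, where $e$ is the attribute of $vw_{\ell-1}$. For fixed $e$ and $\ell\ge2$, the hub acts on $w_{\ell-1}$ as a constant response. By $(P_{\ell-1})$, the function $g(\cdot,e)$ is constant on $Y_{\ell-1}$. The constant does not depend on $e$, which is a coordinate of $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

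Every state on every graph lies in $Y_L$, so the theorem follows from the next statement.

\begin{proposition}\label{prop:main}
Under the hypothesis of Theorem~\ref{thm:main}, with any fixed shifts $c_v$, we have $\rho=0$ on $Y_L$.
\end{proposition}

\begin{proof}
By analyticity, $\rho(h_o^L)=0$ for all data. Order the hubs of $T_{L,m}$ by increasing level. We show that, after clamping any initial segment of this order, $\rho(h_o^L)$ vanishes for all data and all parameters. Clamping the hubs of level $0$ changes nothing.

Let $v$ be the next hub, of level $\ell\ge1$. All hubs of lower level are already clamped. We split the variables other than $x_v$ as follows:
\begin{itemize}
\item $z_j$ collects the features on the $j$-th leg of $v$ and the attributes of the edges that meet this leg;
\item $\omega_j$ collects the parameters of the groups $S_{i,j}$ with $i\le\ell-2$;
\item $\omega_0$ collects all remaining variables.
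\end{itemize}
These blocks are disjoint.

Temporarily prescribe the state of $v$ to be an arbitrary $h\in E_\ell$. The $j$-th leg is adjacent only to $v$ and to clamped nodes in the groups $S_{i,j}$. Therefore its states depend only on $(h,\omega_j,z_j)$, and no state outside it depends on $z_j$. By Lemma~\ref{lem:leg}, the $k$ legs act on $v$ as probes. By induction on the layers, every other neighbor of $v$ acts as a response with parameters $\omega$. The output at the root is an analytic function $F(h,\omega)$.

When $v$ computes its own state, that state solves \eqref{eq:node} with these responses, so it equals $h(x_v,\omega,z)$. The induction hypothesis says that $F(h(x_v,\omega,z),\omega)\equiv0$. By Lemma~\ref{lem:clamp}, $F(h,\omega)=0$ for all $h\in Y_\ell$ and all $\omega$. This is the claim with $v$ clamped. In the last step, $v=o$ and $F(h,\omega)=\rho(h)$.

For the complete $k$-ary tree, treat every node as a hub whose level is its height. The same induction applies, with the $k$ clamped children of $v$ as free probes.
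\end{proof}

\section{Further Consequences of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Consider the mean network with $c=1$ and messages $\exp(e)\psi_\ell$. It satisfies Assumption~\ref{asp}, because each $C_\ell$ is a cone. On any weighted graph, it computes the same states as the sum network if $v$ reads the attribute $\log a_{vw}+\log|N(v)|$. Apply Proposition~\ref{prop:main} with $e_{vw}=\log a_{vw}$ and $c_v=\log|N(v)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Freezing $s=(s_1,\dots,s_L)$ gives an ordinary mean network, with states $h_v^\ell(s)$ and sets $Y_\ell(s)$. Write $\chi=(\chi_1,\dots,\chi_L)$ as a function of $(h^L,s)$. On any graph $G$, the true pooled vector is the fixed point of the triangular map
\[
s\mapsto\frac1{|G|}\sum_v\chi(h_v^L(s),s).
\]
Let $H$ be this map for $T^+$. Let $H^*$ be this map for an arbitrary graph $G^*$ with arbitrary data, and let $s^*$ be its fixed point.

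Let $\omega=\omega_0$ be the data on the first copy of $T$. Group the other components of $T^+$ into $2q+1$ pairs, each consisting of one $T$ and one $T\vee T$. Let $z_j$ be the data on the $j$-th pair, and let $H_j$ be the contribution of that pair to $H$. Let $V(s)$ be spanned by the differences of points of $\chi(Y_L(s),s)$. Then condition (a) of Lemma~\ref{lem:avg} holds.

For (b), fix $s$ and $\mu$, and put $g=\mu^\top\chi(\cdot,s)$. Suppose that the sum of $g(h_v^L(s))$ over a pair does not depend on its data. Then the sums over $T$ and over $T\vee T$ are each constant. Place the same data on $T$ and on both halves of $T\vee T$. Corresponding nodes have equal states, since duplicating all neighbors of the root preserves their mean. Hence
\[
g(h_o^L(s))=2\sum_{v\in T}g(h_v^L(s))-\sum_{v\in T\vee T}g(h_v^L(s))
\]
is constant in the data. By Proposition~\ref{prop:main}, $g$ is constant on $Y_L(s)$. So $\mu$ is orthogonal to $V(s)$, which proves (b).

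Apply Lemma~\ref{lem:avg} to $F(s,\omega)=\rho(h_o^L(s),s)$, evaluated on the first copy of $T$. It gives $F(s^*,\omega)=0$ for all $\omega$. By Proposition~\ref{prop:main} again, $\rho(\cdot,s^*)=0$ on $Y_L(s^*)$. This set contains all the final states on $G^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Apply Lemma~\ref{lem:witness} with $a=\vartheta$ and $\Lambda_j(\vartheta,X)=f_\vartheta(T_{L,m},X)_o-f^*(T_{L,m},X)_o$ for $j\le P+1$. Almost surely, every $\vartheta$ in $Z=\calE^{-1}(0)$ makes this difference vanish for all $X$. By Theorem~\ref{thm:main}, $f_\vartheta=f^*$ on all graphs for every $\vartheta\in Z$.

Let $\vartheta$ range over a closed ball, and let the data have entries in $[-B,B]$. By induction on $\ell$, the states lie in a compact subset of $E_\ell$ that does not depend on the graph. Indeed, averages stay in the convex hull of a compact subset of $C_\ell$. Differentiating \eqref{eq:net}, the same induction bounds $\partial_\vartheta h_v^\ell$ uniformly. So on each ball, $f_\vartheta-f^*$ is bounded and Lipschitz in $\vartheta$, uniformly over graphs, nodes and data.

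If $Z$ is empty, then $\calE$ has a positive lower bound on $\{\|\vartheta\|\le B\}$, and the claim follows from boundedness. Otherwise, use a ball that also contains the nearest point of $Z$ to each such $\vartheta$. The error is then at most a constant times $\operatorname{dist}(\vartheta,Z)$. The \L ojasiewicz inequality \cite{Loj59} states that, for an analytic function $\calE$ with nonempty zero set $Z$, each compact set admits $K',\alpha>0$ with $\operatorname{dist}(\vartheta,Z)\le K'|\calE(\vartheta)|^\alpha$ on that set. This completes the proof.
\end{proof}

\end{document}
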